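# THE LEAST ERROR OF SKEWED NONNEGATIVE KERNELS IN ONE AND TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous, strictly positive density on the unit interval or unit square. Each of $n$ observations $X$ carries a nonnegative kernel of unit mass, supported in a symmetric convex window $X+h\Omega$ and otherwise arbitrary. The least integrated squared error $D$ of such estimators is determined asymptotically. On the line, for $\Omega=[-1,1]$ and $n^{-1}\log n\ll h\ll n^{-1/2}$, $D\sim\pi^2/(24n^2h^2)$ in probability. In the plane, $-\log D\sim\tau=T(\Omega)(4nh^2\min f/b^2)^{2/3}$ in probability, provided $\tau\to\infty$ and $\limsup\tau/\log n<1$. Here $b$ is a universal constant and $T(\Omega)$ is the lifetime of the window under affine curve shortening. A recursive skewing scheme attains these bounds up to the error of a pilot estimate. The planar $\infty$-Wasserstein distance from the sample to $f$, multiplied by $n^{1/2}(\log n)^{-3/4}$, is also shown to converge in probability. Thus the Leighton–Shor matching theorem has a limiting constant.

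*Key words and phrases:* Kernel asymmetry, mass shifting, minimax matching, affine curve shortening, taut string.

## 1. Introduction

The observations $\{X_i\}_1^n$ are i.i.d. with density $f$ and empirical distribution $P_n$. Throughout, $f$ vanishes off $Q=[0,1]^d$, $d\in\{1,2\}$, and is continuous on $Q$ with $f_*=\min_Qf>0$. The set $\Omega=-\Omega$ is compact and convex with nonempty interior, and $\Omega=[-1,1]$ if $d=1$. A *skewed kernel estimator* is
$$\hat f(x)=(1/n)\sum_{i=1}^nK_i(x),$$
where $K_i$ is a square integrable probability density on the window $X_i+h\Omega$, with a shape that may depend on the whole sample. Let $\mathcal S_h$ be the set of these functions and, with $\|\cdot\|$ the $L^2$ norm, let
$$D_n(h)=\min\{\|g-f\|^2:g\in\mathcal S_h\}.$$
No skewing rule has integrated squared error below $D_n(h)$, even if it uses $f$.

Sturgeon (1996) found that the negative lobes of a rectangular fourth order kernel act, on average, by skewing the neighboring positive kernels. He conjectured that this explains the success of higher order kernels, and asked what a recursive scheme of skewed nonnegative kernels could achieve. Particular mass shifts are known to reduce bias, cf. Choi and Hall (1999). Three questions about the method as a whole are considered here: (1) How small an error can skewing produce on windows of given size and shape? (2) Can a recursion reach that error without knowing $f$? (3) How far must mass be shifted to match a higher order kernel, or to reproduce $f$ itself?

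Question (2) is treated in Section 2, where a recursion attains $D_n(h)^{1/2}$ up to the error of any pilot estimate. Question (1) is treated in Sections 3 and 5. If a window holds about $N$ observations, a kernel of fixed shape has integrated variance of order at least $1/N$. In the ranges given in the abstract, skewing gives an error of order $1/N^2$ on the line, and $e^{-(1+o(1))\tau}$ in the plane, where
$$\tau=T(\Omega)\,(4nh^2f_*/b^2)^{2/3}.\tag{1.1}$$
The constant $b\in(0,\infty)$ is defined by a Gaussian variational problem. $T(\Omega)$ is the time at which $\Omega$ disappears when its boundary moves inward with speed $\frac34(\text{curvature})^{1/3}$, so that $T=1$ for the unit disc. Question (3) is answered at the end of Section 5. In particular, the least $h$ for which $f\in\mathcal S_h$ is, in the plane,
$$(1+o_P(1))\,\frac{b}{2\sqrt{nf_*}}\left(\frac{\log n}{T(\Omega)}\right)^{3/4}.\tag{1.2}$$

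This least $h$ is the $\infty$-Wasserstein distance from $P_n$ to $f$. Its order was found for uniform $f$ by Shor (1986) and Leighton and Shor (1989), cf. Talagrand (2021). García Trillos and Slepčev (2015) extended the upper bound to other densities, and it is still used with an unspecified constant, cf. González-Sanz et al. (2026). The existence of the limit in (1.2), its dependence on $\Omega$ and the error exponent (1.1) appear to be new. They are the main results. The univariate constant is deduced from known theorems on taut strings.

The reduction of matching to curves, and their refinement scale by scale, come from Shor and from Leighton and Shor. Ding and Wirth (2023) use such polygons for the random field Ising model, where the gradual loss of line tension is a familiar idea, cf. Grinstein and Ma (1983). Otto et al. (2025) study a linearized problem closely related to that in Proposition 4.2 and show that its value is deterministic to leading order. The observation exploited in Section 4 is that an optimum over $t$ scales has size $t^{3/4}$, while its fluctuation is only $O(t^{1/2})$ simultaneously over all relevant affine images. Refinements can therefore be composed with no loss in the constant, and they form an Euler scheme for the affine flow. The same flow occurs in convex hull peeling, cf. Calder and Smart (2020).

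## 2. Preliminaries

$C$ denotes constants that depend at most on $f$ and $\Omega$, unless otherwise stated.

**DEFINITION 2.1.** For measures $\alpha,\beta$ of equal mass, $W(\alpha,\beta)$ is the least $r$ for which they have a coupling supported on $\{x-x'\in r\Omega\}$. Let $H(p)=\max_{z\in\Omega}p\cdot z$. For a bounded function $\nu$ on $Q$,
$$\|\nu\|_*=\sup\left\{\int_Qu\Big(\nu-\int_Q\nu\Big):u\text{ Lipschitz},\ \int_QH(\nabla u)\le1\right\}.$$

$W$ is a metric, and $\mathcal S_h$ consists of the densities $g\in L^2$ with $W(P_n,g)\le h$.

**PROPOSITION 2.1.** (i) *If $p_0,p_1\ge a>0$ are bounded functions on $Q$ with equal integrals, then $W(p_0,p_1)\le\|p_0-p_1\|_*/a$.*

(ii) *If $\nu$ has mean zero on every dyadic cube of side $s$, then $\|\nu\|_*\le Cs\|\nu\|_\infty$.*

PROOF. Take $r>\|p_0-p_1\|_*/a$ and a closed set $A\subset Q$. Put $A^r=(A+r\Omega)\cap Q$, $Z=A^r\setminus A$ and $u=(1-\operatorname{dist}(\cdot,A)/r)_+$, using the norm with unit ball $\Omega$. Since $\int_QH(\nabla u)\le|Z|/r$,
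$$\int_{A^r}p_1-\int_Ap_0=\int_Z[up_0+(1-u)p_1]-\int_Qu(p_0-p_1)\ge0.$$
By Strassen (1965), these inequalities for all $A$ imply $W\le r$. Part (ii) is the $L^1$ Poincaré inequality on each cube. □

**DEFINITION 2.2.** Given a pilot estimate $\tilde f\in L^2$, start from uniform kernels and, cycling through $i=1,\dots,n$, replace $K_i$ by
$$\Big(n\tilde f-\sum_{j\ne i}K_j-a_i\Big)_+1_{X_i+h\Omega},$$
where the constant $a_i$ makes the mass one.

Each step is the truncation of Gajek (1986), applied in one window. For a constant pilot it is the local load balancing step of Hajek (1990).

**PROPOSITION 2.2.** *For every $n$ and $h$, the averages $g=(1/n)\sum K_i$ converge in $L^2$ to an estimator $\hat f\in\mathcal S_h$ with*
$$D_n(h)^{1/2}\le\|\hat f-f\|\le D_n(h)^{1/2}+\|\tilde f-f\|.$$

PROOF. The set $\mathcal S_h$ is convex. It is closed by weak compactness, since $0\le K_i\le ng$. Let $\hat f=(1/n)\sum K_i^*$ be the projection of $\tilde f$ on it. The inequalities hold because projection is a contraction.

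Each step projects $n\tilde f-\sum_{j\ne i}K_j$ on the densities in one window, so it lowers $\|ng-n\tilde f\|^2$ by at least the squared change in $K_i$. The changes therefore tend to zero, and the $K_i$ stay bounded. Just after step $i$, $\langle g-\tilde f,K_i^*-K_i\rangle\ge0$. Summing over a cycle gives $\langle g-\tilde f,\hat f-g\rangle\ge-o(1)$. Adding $\langle\hat f-\tilde f,g-\hat f\rangle\ge0$ yields $\|g-\hat f\|\to0$. □

## 3. Least error on the line

The following known result is used. Let $\mathbb W$ be Brownian motion on a fixed interval $[0,S]$, and let $I(r)$ be the least value of $\int v'^2$ subject to $|v-\mathbb W|\le r$ and $v(0)=0$. Then
$$r^2I(r)\to\pi^2S/24\quad\text{in probability as }r\to0,\tag{3.1}$$
with or without the further condition $v(S)=\mathbb W(S)$. Lifshits and Setterqvist (2015) proved convergence, and Lifshits and Podchishchailov (2024) evaluated the constant.

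The condition $v(0)=0$ can also be dropped. Indeed, let $v_0$ be the optimizer on $[0,\delta S]$, and replace an unrestricted $v$ there by $(1-s/\delta S)v_0+(s/\delta S)v$. This increases $\|v'\|$ by at most $\|v_0'\|+2r(\delta S)^{-1/2}=O_P(\sqrt\delta/r)$.

**THEOREM 3.1.** *If $d=1$, $nh/\log n\to\infty$ and $nh^2\to0$, then $n^2h^2D_n(h)\to\pi^2/24$ in probability.*

PROOF. Write $F,F_n,G$ for the distribution functions of $f,P_n,g$. By monotone coupling, $W(P_n,g)\le h$ exactly when
$$F_n(x-h)\le G(x)\le F_n(x+h)\quad\text{for all }x.\tag{3.2}$$
Put $r=\sqrt nh\to0$. By Komlós et al. (1975), $\sqrt n(F_n-F)=Z+O_P(n^{-1/2}\log n)$ uniformly, where $Z=\mathbb W(F)-F\,\mathbb W(1)$. Lévy's modulus of continuity then gives, uniformly for $x,x\pm h\in Q$,
$$\sqrt n\,[F_n(x\pm h)-F(x)]=Z(x)\pm rf(x)+o_P(r).\tag{3.3}$$

On a fixed subinterval of length $\ell$, the least value of $\int v'^2$ subject to $|v-Z|\le rf$ is
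$$(\pi^2\ell/24+o_P(1))\,r^{-2},\tag{3.4}$$
whether or not $v=Z$ at the ends. To see this, split it into short intervals on which $f$ is nearly a constant $f_0$. Use free ends for the lower bound and pinned ends for the upper bound. The change of time $s=F(x)$ multiplies length by $f_0$, energy in $x$ is $f_0$ times energy in $s$, and the radius is $rf_0$. These factors cancel in (3.1). The term $F\,\mathbb W(1)$ has energy $O_P(1)$.

For the lower bound, apply (3.2)–(3.4) to $v=\sqrt n(G-F)$ on $[\varepsilon,1-\varepsilon]$, with radius $(1+\varepsilon)r$.

For the upper bound, take the pinned optimizer on $Q$ for radius $(1-\varepsilon)r$. Reflect it oddly at both ends and form its moving average $\bar v$ over intervals of length $Ah$, with $A$ fixed. Then $\bar v$ vanishes at the ends, has no greater energy, and satisfies $|\bar v-Z|\le(1-\varepsilon)rf+o_P(r)$. Also
$$|\bar v'|\le(2\max f+o_P(1))\sqrt n/A.$$
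For large $A$, with probability tending to one, $G=F+\bar v/\sqrt n$ is thus a distribution function on $Q$. It satisfies (3.2) by (3.3), the remaining constraints near the ends being trivial. Let $\varepsilon\to0$. □

## 4. Noise enclosed by polygons and the shrinking window

From here on $d=2$. The obstacle to shifting mass is a region whose surplus of observations is too large for its boundary. This section finds the largest surplus in the Gaussian case.

**DEFINITION 4.1.** A *path* $\pi$ is a directed polygonal line, of length $|\pi|$. Its *chord* joins its first point to its last. Let $w_\pi$ be the winding number of $\pi$ followed by its reversed chord. For white noise $\xi$, or a bounded function $\xi$, put $\xi(\pi)=\int w_\pi\,\xi$.

We take a version of white noise on triangles that is continuous in the vertices, and extend it by triangulation. Then, simultaneously for all paths,
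$$\xi(\pi)=\xi(\pi')+\sum_j\xi(\pi_j)\tag{4.1}$$
whenever $\pi'$ results from replacing nonoverlapping subpaths $\pi_j$ by their chords. The Sobolev inequality for functions of bounded variation gives $\|w_\pi\|\le|\pi|$. Since $w_\pi$ is integer valued, also $\int|w_\pi|\le|\pi|^2$.

**DEFINITION 4.2.** $\Gamma(m)$ is the expected supremum of $\xi$ over graphs of continuous functions $y$ on $[0,1]$ with at most $m$ linear pieces, $y(0)=y(1)=0$ and energy $\int y'^2\le1$. $B(m)$ is its expected supremum over paths from the origin with at most $m$ edges and length at most 1.

**PROPOSITION 4.1.** *Let $M\ge8$, and let $\mathcal C$ be a family of paths in the disc $|x|\le2$, with at most $M$ vertices and $\|w_\pi\|\le1$. For an affine map $\phi$, put $V(\phi)=\sup_{\pi\in\mathcal C}\xi(\phi\pi)$ and $j_\phi=|\det\phi|^{1/2}$. With probability at least $1-M^{-10}$, every $\phi$ with coefficients in $[-M,M]$ satisfies*
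$$|V(\phi)-j_\phi\,\mathbb EV(\mathrm{id})|\le Cj_\phi\sqrt{\log M}+M^{-10}.$$

PROOF. $V(\phi)$ has the law of $j_\phi V(\mathrm{id})$. By Gaussian concentration, it differs from its mean by more than $j_\phi x$ with probability at most $2e^{-x^2/2}$. Let $A$ be a large absolute constant. A union bound proves the assertion on a grid of maps with mesh $M^{-A}$.

If $\phi'$ is the grid map nearest to $\phi$, then $\xi(\phi\pi)-\xi(\phi'\pi)$ is a sum over at most $2M$ triangles. They lie in a disc of radius $CM$ and have area at most $CM^{1-A}$. Triangles in that disc have $L^2$ covering numbers at most $(CM/\varepsilon)^C$. By Dudley's entropy bound and concentration, all those of such small area have $|\xi|\le M^{-12}$, except with probability $M^{-12}$, if $A$ is large. Finally, $\mathbb EV(\mathrm{id})\le CM$ by triangulation, and $|j_\phi-j_{\phi'}|\le CM^{(1-A)/2}$. □

For each $m<M$, apply this to a single triangle and to the two families in Definition 4.2. Except with probability $3M^{-10}$, the following hold throughout the disc $|x|\le2$. Every triangle $\Delta$ has
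$$|\xi(\Delta)|\le C\sqrt{\log M}\operatorname{diam}\Delta+M^{-10}.\tag{4.2}$$
Every path with at most $m$ edges and length at most 1 has
$$|\xi(\pi)|\le(B(m)+C\sqrt{\log M})|\pi|+M^{-10}.\tag{4.3}$$
Lastly, take any orthonormal coordinates, any segment of horizontal extent $\ell>0$, and any $E\le4$. Displace the segment vertically by functions with at most $m$ linear pieces, zero end values and energy at most $E$. Over the resulting paths,
$$\sup\xi(\pi)=\ell^{3/4}E^{1/4}\{\Gamma(m)+O(\sqrt{\log M})\}+O(M^{-10}).\tag{4.4}$$
Here the affine map has determinant $\ell\sqrt{\ell E}$. Because these statements are simultaneous, the segments may be chosen after seeing $\xi$.

**PROPOSITION 4.2.** *There is $b\in[0,\infty)$ such that, for $m\ge2$,*
$$\Gamma(m)=b(\log m)^{3/4}+O(\sqrt{\log m}).$$

PROOF. Let $m_1,m_2\ge2$ and $M=2m_1m_2$. Work on the event, of positive probability, that (4.4) holds for $m_1$, $m_2$ and $m_1m_2$.

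Given $y$ with $m_1m_2$ pieces and energy at most 1, let $y_0$ interpolate it at every $m_2$-th knot. Let $E_0$ be the energy of $y_0$, and $E_i$ that of $y-y_0$ on the $i$-th coarse interval, of length $\ell_i$. Orthogonality gives $E_0+\sum E_i\le1$. By (4.1), (4.4) and two uses of Hölder's inequality,
$$\begin{aligned}\xi(y)&\le E_0^{1/4}\Gamma(m_1)+\sum_i\ell_i^{3/4}E_i^{1/4}\Gamma(m_2)+C\sqrt{\log M}\\&\le[\Gamma(m_1)^{4/3}+\Gamma(m_2)^{4/3}]^{3/4}+C\sqrt{\log M}.\end{aligned}$$
Conversely, choose $E_0$ to maximize $E_0^{1/4}\Gamma(m_1)+(1-E_0)^{1/4}\Gamma(m_2)$. Choose $y_0$ nearly optimal for energy $E_0$, and displace each of its edges nearly optimally with energy at most $(1-E_0)\ell_i$. By (4.4), this attains the same value up to $C\sqrt{\log M}$. Hence
$$\Gamma(m_1m_2)=[\Gamma(m_1)^{4/3}+\Gamma(m_2)^{4/3}]^{3/4}+O(\sqrt{\log m_1m_2}).\tag{4.5}$$

In particular, $\Gamma(m^2)=2^{3/4}\Gamma(m)+O(\sqrt{\log m})$. So $\Gamma^*(m)=\lim_k2^{-3k/4}\Gamma(m^{2^k})$ exists and differs from $\Gamma(m)$ by $O(\sqrt{\log m})$. By (4.5), the nondecreasing function $(\Gamma^*)^{4/3}$ turns products into sums. Comparing powers of $m$ with powers of 2 shows that it is a multiple of $\log m$. □

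It will be seen in Section 5 that $b>0$. The next result, a form of the rising sun lemma, passes from arbitrary paths to graphs.

**PROPOSITION 4.3.** *Let $\pi$ have at most $m$ edges and a chord of length $\ell$. Put $\delta=|\pi|-\ell$ and let $0<\eta<1$. One can replace at most $m$ nonoverlapping subpaths, of total length at most $\delta/\eta$, by their chords so as to obtain a graph $y$ over the chord of $\pi$, with at most $2m$ edges and*
$$\sqrt{1+y'^2}\le1/(1-\eta),\qquad\int y'^2\le2\delta/(1-\eta).$$

PROOF. If $\delta>\eta|\pi|$, replace the whole path. Otherwise let $x(u)$ be the coordinate along the chord at arc length $u$, with $x(0)=0$. Put
$$z(u)=(1-\eta)u-x(u),\qquad\bar z(u)=\max\Big\{\min_{u'\le u}z(u'),\ z(|\pi|)\Big\}.$$
Since $z(|\pi|)\le0$, the nonincreasing function $\bar z$ agrees with $z$ at both ends. It is constant on each component $I$ of $\{z\ne\bar z\}$. Each $I$ contains a vertex, since $z-\bar z$ vanishes at its ends. Replace the subpaths over these components by chords. At most $2m$ edges result.

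Across $I$, $x$ increases by $(1-\eta)|I|$, so the nondecreasing function $u-x(u)$ increases by $\eta|I|$. Thus $\sum|I|\le\delta/\eta$. Elsewhere $x'\ge1-\eta$ almost everywhere. This proves the slope bound. The new path is no longer than $\pi$, and $y'^2\le2(\sqrt{1+y'^2}-1)/(1-\eta)$, which gives the energy bound. □

**COROLLARY 4.1.** *$B(m)\le C(\log m)^{3/4}$ for $m\ge2$.*

PROOF. Take $M=2m^4$ and $\eta=1/2$. By (4.3), (4.4) and the last two propositions, paths with at most $m$ edges and length at most 1 satisfy
$$\xi(\pi)\le2B(m)\delta+C(\log m)^{3/4}|\pi|+CM^{-9}.$$
A path with $m^4$ edges is reduced to its chord by four rounds of replacing blocks of $m$ edges by chords. If its length is at most 1, the values of $\delta$ sum to at most 1 and the block lengths to at most 4. Comparing the supremum with its mean by Proposition 4.1 gives $B(m^4)\le2B(m)+C(\log m)^{3/4}$. Since $2<4^{3/4}$, iteration and monotonicity complete the proof. □

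**DEFINITION 4.3.** Suppose $\partial\Omega$ is smooth with positive curvature. Let $\Omega_s$ evolve from $\Omega$ with inward normal speed $\frac34(\text{curvature})^{1/3}$. By Sapiro and Tannenbaum (1994) and Andrews (1996), it stays smooth and positively curved, and shrinks to a point at a finite time $T=T(\Omega)$. Put
$$c=2^{-1/4}\,b\,T^{-3/4}.$$

By symmetry the limit point is the origin. The comparison principle makes $T$ increasing under inclusion, and $T(\lambda\Omega)=\lambda^{4/3}T(\Omega)$. Any window lies between $\Omega'$ and $(1+\varepsilon)\Omega'$ for some smooth, positively curved, symmetric $\Omega'$. So $T$ extends continuously to all windows. For the same reason it suffices to prove Theorem 5.1 below for smooth, positively curved $\Omega$, and this is assumed until its proof is complete.

Define the norm $\sigma_s(v)=\max_{z\in\Omega_s}\det(v,z)$. Let $\sigma_s(\pi)$ be its sum over the edges of $\pi$, and write $\sigma=\sigma_0$. On the unit circle, with angle $\theta$, put $\rho=\sigma_s+\partial_\theta^2\sigma_s$. This is a radius of curvature of $\Omega_s$, so the flow reads
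$$\partial_s\sigma_s(v)=-\tfrac34\rho^{-1/3}|v|,\tag{4.6}$$
with $\rho$ evaluated in the direction of $v$.

**PROPOSITION 4.4.** *Fix $\varepsilon>0$ and put $\Theta=(\log M)^{3/4}$. There is $a_1>0$ such that, for large $M$, with probability at least $1-M^{-9}$:*

(i) *Every path in $Q$ with at most $M$ edges and length at most 1 has $|\xi(\pi)|\le(c+\varepsilon)\Theta\sigma(\pi)+M^{-1}$.*

(ii) *Some closed path $\gamma\subset[1/4,3/4]^2$ with at most $M$ edges and $|\gamma|\ge a_1$ has $\xi(\gamma)\ge(c-\varepsilon)\Theta\sigma(\gamma)$.*

PROOF. For $R>0$ put $S=2^{-1/3}(b/R)^{4/3}$, so that $S/T=(c/R)^{4/3}$. After fixing $R$, we choose in order a time $T'<T$, a small $\varepsilon_1$, a small $\eta$ and a large integer $k$. Then $M\to\infty$. Constants in this proof may depend on $R$ and $T'$.

Let $s\le T'$, and take coordinates with a given chord $v$, of length $\ell$, along the positive first axis. Put $q(z)=\sigma_s(z)-\nabla\sigma_s(1,0)\cdot z$. Smoothness and positive curvature give, uniformly in $s$ and the direction,
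$$q(z)\ge(|z|-z_1)/C,\qquad q(1,p)=\tfrac12\rho p^2(1+O(|p|)).\tag{4.7}$$
For a path $\pi$ with chord $v$, the excess $\delta_s=\sigma_s(\pi)-\sigma_s(v)$ is the sum of $q$ over its edges. Thus $\delta\le C\delta_s$. By (4.6), for $s'=s+T'/k\le T'$,
$$\sigma_s(v)-\sigma_{s'}(v)=\tfrac34(T'+O(1/k))\rho^{-1/3}\ell/k.\tag{4.8}$$

(i) Take $R=c+\varepsilon$, $S<T'<T$ and $m=\lceil M^{1/k}\rceil$. Apply Proposition 4.3 to a path with at most $m$ edges. Taking chords does not increase $\sigma_s$, so by (4.7) the graph has energy at most $2(1+\varepsilon_1)\delta_s/\rho$. By (4.3) and Corollary 4.1, the removed subpaths contribute at most $Ck^{-3/4}\Theta\delta_s/\eta\le\varepsilon_1\Theta\delta_s$, apart from $O(M^{-9})$. Hence (4.4) and Proposition 4.2 give
$$\frac{\xi(\pi)}\Theta\le(b+\varepsilon_1)\Big(\frac\ell k\Big)^{3/4}\Big(\frac{2(1+\varepsilon_1)\delta_s}\rho\Big)^{1/4}+\varepsilon_1\delta_s+O(M^{-9}).$$
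Use $x^{3/4}y^{1/4}\le\frac34x+\frac14y$ with $y=4(R-\varepsilon_1)\delta_s$. The right side is then at most
$$R\delta_s+\tfrac34RS_1\rho^{-1/3}\ell/k+O(M^{-9}),$$
where $S_1\to S$ as $\varepsilon_1\to0$. Since $S<T'$, (4.8) yields
$$\xi(\pi)/\Theta\le R\{\sigma_s(\pi)-\sigma_{s'}(v)\}+O(M^{-9}).\tag{4.9}$$

Now let $\pi$ have at most $M\le m^k$ edges. Reduce it to its chord by $k$ rounds of replacing blocks of at most $m$ edges by chords, and use (4.9) with $s=iT'/k$ in round $i=0,\dots,k-1$. The sum telescopes, giving $\xi(\pi)\le R\Theta\sigma(\pi)+M^{-1}$. Reversing $\pi$ gives the other sign.

(ii) If $c\le\varepsilon$, a segment traversed in both directions suffices. Otherwise take $R=c-\varepsilon/2$, so that $S>T$. Take $T'$ so near $T$ that $R\sigma_{T'}\le\varepsilon\sigma/4$, and put $m=\lfloor M^{1/k}/4\rfloor$.

Given a segment $v$, use (4.4) to choose a nearly optimal graph over it, with at most $m$ pieces and energy at most
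$$E=S\rho^{-4/3}\ell/(2k).$$
For this choice, $b(\ell/k)^{3/4}E^{1/4}=RS\rho^{-1/3}\ell/k$. The graph has $\delta\le E/2$. Proposition 4.3 turns it into a graph $\pi$ with small slopes and energy at most $E/(1-\eta)$, at a loss in $\xi/\Theta$ of at most $Ck^{-3/4}E/\eta+O(M^{-9})$. Therefore, using (4.7),
$$\begin{aligned}\xi(\pi)/\Theta&\ge(1-\varepsilon_1)RS\rho^{-1/3}\ell/k-O(M^{-9}),\\ \delta_s&\le\tfrac14(1+\varepsilon_1)S\rho^{-1/3}\ell/k.\end{aligned}$$
Since $S>T'$, (4.8) gives the reverse of (4.9):
$$\xi(\pi)/\Theta\ge R\{\sigma_s(\pi)-\sigma_{s'}(v)\}-O(M^{-9}).\tag{4.10}$$

Let $\gamma_k$ be a short fixed segment at the center of $Q$, traversed in both directions. For $i=k-1,\dots,0$, obtain $\gamma_i$ by so replacing every edge of $\gamma_{i+1}$, with $s=iT'/k$. Each round multiplies length by a factor between 1 and $1+C/k$. So all the paths stay in $[1/4,3/4]^2$ if the first segment is short enough, and $\gamma=\gamma_0$ has at most $2(2m)^k\le M$ edges. Summing (4.10),
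$$\xi(\gamma)/\Theta\ge R\sigma(\gamma)-R\sigma_{T'}(\gamma_k)-o(1).$$
As $\sigma(\gamma_k)\le\sigma(\gamma)$, this proves (ii). □

**COROLLARY 4.2.** *Let $\bar\xi$ be white noise averaged over the cells of the $M\times M$ grid on $Q$. For fixed $\varepsilon>0$ and large $M$, with probability at least $1-M^{-5}$, $\|\bar\xi\|_*\le(c+\varepsilon)\Theta$, and Proposition 4.4(ii) holds for $\bar\xi$.*

PROOF. Put $\lambda=\sqrt{\log M}=o(\Theta)$. We may assume (4.2), Proposition 4.4 for $\varepsilon/2$, and the Gaussian tail bounds $\|\bar\xi\|_\infty\le CM\lambda$ and $|\int_Q\bar\xi|\le C\lambda$. Then
$$|\bar\xi(\pi)|\le C\lambda|\pi|\quad\text{if }|\pi|\le3/M.\tag{4.11}$$
Moreover, every path in $Q$ with $m$ edges has
$$|\bar\xi(\pi)-\xi(\pi)|\le C\lambda(|\pi|+m/M).\tag{4.12}$$
For (4.12), close the path and subdivide it into edges of length at most $1/M$. Move each vertex to a nearest grid point, and join successive grid points by shortest grid paths. On the resulting path, $\xi$ and $\bar\xi$ agree. The difference between the two paths consists of $O(M|\pi|+m)$ triangles of diameter $O(1/M)$, on each of which both noises are $O(\lambda/M)$. The assertion about (ii) follows from (4.12).

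Next, every path in $Q$, with any number of edges, satisfies
$$|\bar\xi(\pi)|\le(c+\varepsilon/2)\Theta\sigma(\pi)+C\lambda|\pi|.\tag{4.13}$$
For $|\pi|\le1/M$ this is (4.11). For $1/M<|\pi|\le1$, cut $\pi$ into $\lceil M|\pi|\rceil$ equal arcs. Use (4.11) on the arcs, and (4.12) and Proposition 4.4(i) on the path of their chords. For $|\pi|>1$, cut $\pi$ into $\lceil|\pi|\rceil$ equal arcs and triangulate the path of their chords. Each triangle has $|\bar\xi(\Delta)|\le C\lambda\operatorname{diam}\Delta$, by (4.2), (4.11) and (4.12).

In Definition 2.1 it suffices to consider piecewise linear $u$. For almost every level $z$, the set $\{u=z\}$ consists of disjoint simple paths $\pi_i$, each either closed or ending on $\partial Q$. Close the latter along the shorter part of $\partial Q$. This part has length at most $2|\pi_i|$ and passes at most two corners. If $A_i$ is the enclosed region, then $1_{\{u>z\}}$ is a constant plus $\sum\pm1_{A_i}$. Also $|A_i|\le C|\pi_i|$, and $\pm1_{A_i}$ differs from $w_{\pi_i}$ by at most two triangles of diameter at most $2|\pi_i|$. By (4.13),
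$$\int_{\{u>z\}}\Big(\bar\xi-\int_Q\bar\xi\Big)\le(c+\varepsilon)\Theta\sum_i\sigma(\pi_i).$$
Integrate over $z$. By the coarea formula, the last sum integrates to $\int_QH(\nabla u)$. □

## 5. Least error in the plane

The Gaussian result is first transferred to a Poisson sample on one square.

**PROPOSITION 5.1.** *There is $A=A(\Omega)$ with the following property. Fix $0<\varepsilon<1$. Let $\mathcal N$ be a Poisson process on $Q$ with intensity $L^2\mu$, where $1\le\mu\le1+\varepsilon^2$. Put $P=\mathcal N/L^2$ and $t=\log L$. For large $L$, uniformly in $\mu$, with probability at least $1-L^{-4}$:*

(i) *The function $p_0=\mu+P(Q)-\int_Q\mu$ is positive on $Q$, and $W(P,p_0)\le(c+A\varepsilon)t^{3/4}/L$.*

(ii) *Let $0<r\le(c-A\varepsilon)t^{3/4}/L$. Let $g\in L^2(\mathbb R^2)$ arise by spreading each atom $x$ of $P$, and of any finite atomic measure outside $Q$, within $x+r\Omega$. Then $\int_Q(g-\mu)^2\ge L^{-2}$.*

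PROOF. The smallest scales are handled by dyadic averaging, as in Ajtai et al. (1984). Let $\nu_i$ be $L(P-\mu)$ averaged over dyadic squares of side $2^{-i}$, and put $p_i=\mu+\nu_i/L$. By Bernstein's inequality, except with probability $L^{-5}$,
$$\|\nu_i\|_\infty\le C_02^i\sqrt t\quad\text{whenever }2^i\sqrt t\le L,$$
with $C_0\ge1$. Let $J$ be the largest integer with $C_02^J\sqrt t\le L/2$. Choose $M=2^j$ with $t^3\le L/M<2t^3$, so that $J-j=O(\log t)$. Then $p_i\ge1/2$ for $i\le J$, and $p_0,p_j\ge1-o(1)$.

The measures $P$ and $p_J$ have equal mass on each square of side $2^{-J}$. Proposition 2.1(ii) gives $\|\nu_i-\nu_{i-1}\|_*\le C\sqrt t$. So by Proposition 2.1(i),
$$W(P,p_j)\le C\sqrt t\,(\log t)/L.\tag{5.1}$$

The counts in the $M^2$ cells are independent, with means of order $t^6$. By Komlós et al. (1975), each centered count can be coupled with a centered normal variable of the same variance so that their difference has subexponential norm $O(\log t)$. Do this independently for the cells. By Bernstein's inequality, except with probability $L^{-5}$, these differences sum to $O(qt\log t)$ over every dyadic square of $q^2$ cells. Their contribution $\zeta$ to $\nu_j$ therefore has averages $O(2^it^{-2}\log t)$ at level $i$. Summing Proposition 2.1(ii) over the $O(t)$ levels gives $\|\zeta\|_*=o(1)$.

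A centered normal variable with variance in $[1,1+\varepsilon^2]$ can be written $Z_0+\frac\varepsilon2(Z_1+Z_2)$, where the $Z_i$ are standard normal and $Z_1,Z_2$ are suitably correlated. Thus
$$\nu_j=\bar\xi_0+\tfrac\varepsilon2(\bar\xi_1+\bar\xi_2)+\zeta,$$
where each $\bar\xi_i$ has the law in Corollary 4.2. Note that $\log M\sim t$ and $M^{-5}=o(L^{-4})$. Applying that corollary to all three fields gives
$$\|\nu_j-\bar\xi_0\|_*\le C\varepsilon t^{3/4},\qquad\|\nu_j\|_*\le(c+C\varepsilon)t^{3/4}.\tag{5.2}$$
Part (i) follows from (5.1), (5.2) and Proposition 2.1(i).

For (ii), take the path $\gamma$ supplied for $\bar\xi_0$. Smoothing $w_\gamma$ gives test functions with $\int H(\nabla u)\le\sigma(\gamma)$. The means of $\nu_j$ and $\bar\xi_0$ are $O(\sqrt t)$, so (5.2) yields
$$\int w_\gamma\nu_j\ge(c-C\varepsilon)t^{3/4}\sigma(\gamma).\tag{5.3}$$
Let $r'$ be $r$ plus the bound in (5.1). For an edge $e$ of $\gamma$, let $Z_e$ be the closed half of $e+r'\Omega$ lying to the right of $e$. Its area is $r'\sigma(e)+r'^2|\Omega|/2$. Put
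$$U=w_\gamma+\sum_e1_{Z_e}.$$
The winding number increases only on crossing an edge from right to left. Hence $w_\gamma(x)\le U(x')$ whenever $x-x'\in r'\Omega$ and neither point lies on a line through an edge.

The part of $g$ coming from $P$ is within distance $r'$ of $p_j$, and the rest of $g$ vanishes on the support of $U$. So $\int w_\gamma p_j\le\int Ug$. Since $\gamma$ has at most $M$ edges, $Mr'\to0$ and $|\gamma|\ge a_1$, (5.3) gives
$$\int U(g-\mu)\ge L^{-1}\int w_\gamma\nu_j-(1+\varepsilon^2+o(1))r'\sigma(\gamma)\ge\varepsilon t^{3/4}\sigma(\gamma)/L$$
if $A$ is large enough. Also $\|U\|\le|\gamma|+\sum|Z_e|^{1/2}\le C(|\gamma|+Mr')\le C\sigma(\gamma)$. The Cauchy–Schwarz inequality proves (ii). □

**THEOREM 5.1.** *The constant $b$ is positive. Let $f$ be continuous and strictly positive on $[0,1]^2$, and let $\Omega$ be a symmetric convex body. Then*
$$\frac{\sqrt{nf_*}\;W(P_n,f)}{(\log n)^{3/4}}\to\frac b{2T(\Omega)^{3/4}}\quad\textit{in probability}.\tag{5.4}$$
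*For $h=h(n)$, let $\tau$ be as in (1.1).*

(i) *If $\tau\to\infty$ and $\limsup\tau/\log n<1$, then $\tau^{-1}\log\mathbb ED_n(h)\to-1$, and $\tau^{-1}\log D_n(h)\to-1$ in probability.*

(ii) *If $\liminf\tau/\log n>1$, then $D_n(h)=0$ with probability tending to one.*

PROOF. Let $Q'\subset Q$ be a square of side $a$ and probability at most $1/2$, on which $f_0\le f\le(1+\varepsilon^2)f_0$. The sample is a Poisson process of intensity $nf$ conditioned to have $n$ points. By Stirling's formula, its restriction to $Q'$ has density bounded by an absolute constant with respect to the unconditioned law. After rescaling, Proposition 5.1 therefore applies to $Q'$ with
$$L=a\sqrt{nf_0},\qquad r=h/a,$$
and failure probability $CL^{-4}$. Call $Q'$ good if its conclusions hold. On a good square, part (i) moves the sample to
$$g=f+a^{-2}\Big(P_n(Q')-\int_{Q'}f\Big)\tag{5.5}$$
through distance at most $(c+A\varepsilon)(\log L)^{3/4}/\sqrt{nf_0}$. Part (ii), when it applies, gives $\int_{Q'}(g-f)^2\ge f_0/n$ for every $g\in\mathcal S_h$.

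First tile $Q$ by a fixed number of sufficiently small squares, with $f_0=\min_{Q'}f$. All are good with probability tending to one, and $\log L=\frac12\log n+O(1)$. By Proposition 2.1, the function (5.5) has $W(g,f)=O_P(n^{-1/2})$. Since $2^{-3/4}c=\frac b2T^{-3/4}$, the upper bound in (5.4) follows.

Shor (1986) and Leighton and Shor (1989) show that, with high probability, every matching of $n$ uniform points to the regular grid has an edge of length at least a fixed multiple of $n^{-1/2}(\log n)^{3/4}$. The grid is within distance $O(n^{-1/2})$ of the uniform density, and the distance between two uniform $n$-point measures is attained by a matching. The upper bound just proved therefore forces $b>0$. Equation (1.1) now reads
$$h\sqrt{nf_*}=c(\tau/2)^{3/4}.\tag{5.6}$$

For the upper bound in (i), fix a small $\delta>0$. Tile $Q$ by squares with $a\sqrt n$ of order $e^{(1-\delta)\tau/2}$, so that $a\to0$. By (5.6), for small $\varepsilon$ the kernels in a good square can be skewed to produce (5.5). These squares contribute at most $1/(na^2)$ to the expected error.

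In a bad square $Q'$, use uniform kernels on $(X_i+h\Omega)\cap Q'$. Then
$$g(x)\le C(nh^2)^{-1}\#\{i:x\in X_i+h\Omega\}.$$
The right side has bounded fourth moment, because $nh^2\to\infty$. By the Cauchy–Schwarz inequality and the failure probability $CL^{-4}$, bad squares contribute at most $C/(na^2)$. Thus $\mathbb ED_n(h)\le Ce^{-(1-\delta)\tau}$, and Markov's inequality gives the bound in probability.

For the lower bound, fix a square on which $f\le(1+\varepsilon^2)f_*$. Pack it with squares satisfying $a\sqrt{nf_*}=e^{(1+\delta)\tau/2}$, and use $f_0=f_*$. For small $\delta$, $a\to0$, so their number is of order $a^{-2}$. With probability tending to one, at least half are good. By (5.6), Proposition 5.1(ii) applies when $\varepsilon$ is small. Hence $D_n(h)$ is at least a fixed multiple of $1/(na^2)$, that is, of $e^{-(1+\delta)\tau}$. Letting $\delta\to0$ proves (i).

Finally, $D_n(h)=0$ exactly when $W(P_n,f)\le h$. Part (i) with $\tau=(1-\delta)\log n$ gives the lower bound in (5.4), and the upper bound in (5.4) gives (ii). □

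**COROLLARY 5.1.** *Match $n=k^2$ independent uniform points of the unit square to the $k\times k$ grid so that the longest Euclidean edge is as short as possible. Its length is $(b/2+o_P(1))\,n^{-1/2}(\log n)^{3/4}$.*

PROOF. Use (5.4) for the unit disc and the comparison with the grid made above. □

**COROLLARY 5.2.** *Let $0<\gamma<1$, and let the pilot satisfy $\|\tilde f-f\|^2=O_P(n^{-\gamma})$.*

(i) *For $d=1$, some skewed kernel estimator has squared error $O_P(n^{-\gamma})$ if and only if $\liminf hn^{1-\gamma/2}>0$. The recursion of Definition 2.2 is then such an estimator.*

(ii) *For $d=2$, let*
$$h=\theta\,\frac b{2\sqrt{nf_*}}\left(\frac{\gamma\log n}{T(\Omega)}\right)^{3/4}$$
*with $\theta>0$ fixed. If $\theta>1$, the recursion has squared error $O_P(n^{-\gamma})$. If $\theta<1$, no skewed kernel estimator does.*

PROOF. Combine Proposition 2.2 with Theorems 3.1 and 5.1, using that $D_n(h)$ is nonincreasing in $h$. □

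**COROLLARY 5.3.** *Among symmetric convex windows of a given area, ellipses have the smallest error exponent $\tau$.*

PROOF. The affine isoperimetric inequality states that $\oint(\text{curvature})^{1/3}\le(8\pi^2|\Omega_s|)^{1/3}$, with equality for ellipses. So $(|\Omega_s|/\pi)^{2/3}$ decreases at rate at most 1, and $T(\Omega)\ge(|\Omega|/\pi)^{2/3}$. Ellipses stay ellipses under the flow and attain equality. □

For a positive $C^4$ density on an interval, the fourth order rate $n^{-8/9}$ is thus available to nonnegative kernels on windows of order $n^{-5/9}$, and on none of smaller order. Fixed symmetric kernels obtain it with negative lobes on windows of order $n^{-1/9}$. In the plane, windows holding a multiple of $(\log n)^{3/2}$ observations suffice, and Corollary 5.2 gives the exact multiple.

On wider windows, skewing reproduces accurate estimators exactly. Suppose $h\to0$, $h\sqrt n/(\log n)^{3/4}\to\infty$, and $\tilde f$ is a density on $Q$ with $\|\tilde f-f\|_\infty=o_P(h)$. Then $W(f,\tilde f)=o_P(h)$ by Proposition 2.1. Also $W(P_n,f)=o_P(h)$, by (5.4) in the plane and by (3.2) on the line. So $\tilde f\in\mathcal S_h$ with probability tending to one, whatever negative mass was used to construct it. In this sense its effect is entirely one of kernel asymmetry.

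These results are asymptotic and require $f_*>0$. The constant $b$ is characterized by Proposition 4.2, with an error bound, but no closed form for it is obtained.
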